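# Exact Solutions and Rigidity in the Quantum Schrödinger Bridge Problem for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantum Schrödinger Bridge Problem (QSBP) asks for a solution of the free Schrödinger equation with prescribed densities at times 0 and 1. Bordyuh, Clevert and Bertolini found one solution for Gaussian marginals and used it to treat Gaussian mixtures approximately. We study the exact problem for finite Gaussian mixtures, with no ansatz on the wavefunction. We assume that one of the two mixtures has proportional covariances. This covers all mixtures on the line, and spherical or common-covariance mixtures in every dimension. Outside an explicit resonance, which occurs for at most one value of the diffusion coefficient, we determine all solutions. A bridge exists if and only if both marginals are single Gaussians satisfying an uncertainty inequality. The bridges then correspond to the symmetric square roots of one matrix, and the positive semidefinite root has the least action. For arbitrary covariances, we also classify the bridges that are finite superpositions of Gaussian wavepackets. This yields closed-form non-Gaussian solutions, which show that neither hypothesis can be dropped.

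## 1 Introduction

The classical Schrödinger bridge joins two probability distributions by a product of solutions of a forward and a backward heat equation [2]. Between Gaussians it has a closed form [3]. Replacing its action by that of Guerra and Morato [4] gives the *Quantum Schrödinger Bridge Problem* [1, 5], in which the density is $|\psi|^2$ and $i\partial_t\psi=-\beta\Delta\psi$.

The main theorem of Bordyuh, Clevert and Bertolini [1] constructs one such bridge between two Gaussians, using a Gaussian ansatz. For mixtures, they propagate each component separately and neglect a coupling term in the Bohm potential. This leaves open whether an exact bridge between mixtures exists. More recently, Antil, Kaltenbach and Shah [6] characterized the isotropic Gaussian targets reachable with quadratic initial phases, and treated bimodal targets numerically.

The QSBP is equivalent to Pauli's problem of finding $f$ from $|f|$ and $|\hat f|$. The Gaussian solutions of that problem were described by Moroz and Perelomov [7]; see also [8]. That Gaussian moduli force $f$ to be Gaussian follows from a classical argument on zero-free entire functions, as in Hudson's theorem [9]. Jaming [10] used analytic continuation of moduli and proved uniqueness results within classes of finite Gaussian sums. We know of no earlier result deciding existence for mixture marginals.

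Mixtures are harder because their densities have complex zeros. On the line, an entire function with the given modulus may contain either zero of each conjugate pair. This "zero flipping" produces uncountably many candidates, which need not be finite sums of Gaussians or even have regular growth. We control them with Azarin's limit sets [11] and Phragmén–Lindelöf estimates in the tradition of Hardy [12]. The main new step is a pair of averaged identities that forces one scaling limit to be piecewise quadratic.

Our contributions are the following:

- In Section 2, we recall the reduction to Pauli's problem and list the Gaussian bridges. We compute their action and correct a power of $t$ in the covariance formula of [1].
- In Section 3, we solve the QSBP for all non-resonant pairs of finite Gaussian mixtures of which one has proportional covariances.
- In Section 4, we find all bridges between finite Gaussian mixtures that are finite sums of wavepackets, for arbitrary covariances and arbitrary $\beta$.

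## 2 From the Quantum Schrödinger Bridge to Pauli's Problem

This section fixes the setting. The proof of its proposition is in Appendix A.

### 2.1 The Guerra–Morato action and the Schrödinger equation

Fix a constant $\beta>0$. For a density $p$ and a velocity $\mathbf v$ with $\partial_tp+\nabla\cdot(p\mathbf v)=0$, the action is
$$
\mathcal L=\frac12\int_0^1\!\!\int_{\mathbb R^n}\big(|\mathbf v|^2-\beta^2|\nabla\log p|^2\big)\,p\,dx\,dt .
$$
It is unbounded below. Indeed, a Gaussian path can rest at covariance $\varepsilon I$ for a third of the time at bounded kinetic cost, and the second term is then of order $-1/\varepsilon$. Solutions must therefore be understood as stationary points, which is what the proof in [1] computes. With $\mathbf v=\nabla S$ and $\psi=\sqrt p\,e^{iS/2\beta}$, stationarity is the Schrödinger equation [1, 4].

**Definition 1.** A *bridge* from $\pi_0$ to $\pi_1$ is a function $\psi_t=e^{i\beta t\Delta}\psi_0$, with $\psi_0\in L^2(\mathbb R^n)$, such that $|\psi_0|^2=\pi_0$ and $|\psi_1|^2=\pi_1$. Bridges that differ by a constant phase are identified.

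Put $f=e^{i|x|^2/4\beta}\psi_0$ and $g(\xi)=\hat f(\xi)=(2\pi)^{-n/2}\int f(x)e^{-ix\cdot\xi}dx$. The formula for the free propagator reads
$$
\psi_1(x)=(2i\beta)^{-n/2}e^{i|x|^2/4\beta}g(x/2\beta).
$$
Bridges thus correspond to solutions of
$$
|f|^2=P_0:=\pi_0,\qquad |g|^2=P_1:=(2\beta)^n\pi_1(2\beta\,\cdot). \tag{1}
$$

### 2.2 Gaussian wavepackets and their action

A *wavepacket* is a square-integrable function $e^{p(x)}$, where $p$ is a complex quadratic polynomial.

**Proposition 2.** *The bridges from $\mathcal N(\mu_0,\Sigma_0)$ to $\mathcal N(\mu_1,\Sigma_1)$ that start from a wavepacket correspond one-to-one to the real symmetric solutions $G$ of*
$$
G^2=\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}-\beta^2I. \tag{2}
$$
*With $K_0=\Sigma_0^{-1/2}G\Sigma_0^{-1/2}$, the initial state is $\psi^G_0=\sqrt{\pi_0}\,e^{iS_G/2\beta}$, where*
$$
S_G(x)=(\mu_1-\mu_0)\cdot x+\tfrac12(x-\mu_0)^\top(K_0-I)(x-\mu_0).
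$$
*The density at time $t$ is Gaussian, with mean $(1-t)\mu_0+t\mu_1$ and covariance*
$$
\Sigma(t)=\Sigma_0^{-1/2}\big[(1-t)\Sigma_0+tG\big]^2\Sigma_0^{-1/2}+t^2\beta^2\Sigma_0^{-1}. \tag{3}
$$
*With $\operatorname{arccot}$ taking values in $(0,\pi)$, the action is*
$$
\mathcal L=\tfrac12|\mu_1-\mu_0|^2+\tfrac12\operatorname{Tr}(\Sigma_0+\Sigma_1)-\operatorname{Tr}\big[G+\beta\operatorname{arccot}(G/\beta)\big]. \tag{4}
$$
*Among the solutions of (2), it is minimized only by $G\succeq0$.*

The solution of [1] is the case $G\succeq0$. Its last term is printed there as $t\beta^2\Sigma_0^{-1}$. This is a slip in the final simplification of [1, Appendix B], where the preceding line gives $t^2$.

## 3 Solution of the Quantum Schrödinger Bridge Problem for Gaussian Mixtures

| | Marginals | Initial states considered | Conclusion |
|---|---|---|---|
| [1] | Gaussian | one wavepacket | one bridge |
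| [6] | isotropic Gaussian | one wavepacket | existence criterion |
| Theorem 4 | non-resonant mixtures, one with proportional covariances | all of $L^2$ | existence criterion and all bridges |
| Theorem 6 | all finite mixtures | finite sums of wavepackets | all such bridges |

*Table 1: Exact results for the QSBP.*

We now consider
$$
\pi_i=\sum_k\alpha_{i,k}\,\mathcal N(\mu_{i,k},\Sigma_{i,k}),\qquad i=0,1,
$$
with finitely many distinct nondegenerate components and positive weights.

**Definition 3.** The mixture $\pi_0$ has *proportional covariances* if all $\Sigma_{0,k}$ are multiples of one matrix. Let $\Sigma^-$ be the smallest of them and $\Sigma^+$ the largest. The triple $(\pi_0,\pi_1,\beta)$ is *resonant* if $\Sigma^-\ne\Sigma^+$ and
$$
\beta^2(\Sigma^+)^{-1}\preceq\Sigma_{1,l}\preceq\beta^2(\Sigma^-)^{-1}\quad\text{for all }l,
$$
with each of the two bounds equal to some $\Sigma_{1,l}$.

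Given marginals are resonant for at most one $\beta$, and typically for none.

**Theorem 4.** *Let $\pi_0,\pi_1$ be finite Gaussian mixtures on $\mathbb R^n$. Suppose that $\pi_0$ has proportional covariances and that $(\pi_0,\pi_1,\beta)$ is not resonant. Then a bridge exists if and only if both marginals are single Gaussians $\mathcal N(\mu_i,\Sigma_i)$ and*
$$
\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\succeq\beta^2I .
$$
*In that case the bridges are exactly the $\psi^G$ of Proposition 2, and the one with $G\succeq0$ is the unique bridge of least action.*

The proof occupies Appendix B. The weights, means and numbers of components are unrestricted, and the covariances of $\pi_1$ need not be proportional. The time reversal $\psi_t\mapsto\overline{\psi_{1-t}}$ exchanges the roles of the marginals.

For single Gaussians, the theorem recovers the corrected result of [1], together with its converse and the list of all solutions. There are $2^n$ bridges if the right side of (2) has distinct positive eigenvalues. A repeated positive eigenvalue gives a continuum of them. For mixtures, two special cases follow at once.

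**Corollary 5.** *Let $\pi_0,\pi_1$ be finite Gaussian mixtures, not both Gaussian.*

1. *If the components of one of them share a covariance, there is no bridge for any $\beta>0$.*
2. *Let $n=1$, and let $\sigma_i^-$ and $\sigma_i^+$ be the smallest and largest standard deviations of the components of $\pi_i$. A bridge can exist only if $\sigma_0^-<\sigma_0^+$ and $\beta=\sigma_0^-\sigma_1^+=\sigma_0^+\sigma_1^-$.*

In particular, taking $\beta$ small does not help, although it always produces a bridge between single Gaussians.

## 4 Evolution of Wavepacket Superpositions

We next describe the closed-form solutions that lie outside Theorem 4. Fix a Gaussian bridge $\psi^G$ as in Proposition 2. Put $K_1=\Sigma_0^{1/2}G(G^2+\beta^2I)^{-1}\Sigma_0^{1/2}$ and
$$
\Gamma=\{L\in GL(n,\mathbb R):\ L^\top K_0L=K_0,\ \ LK_1L^\top=K_1\}.
$$
For finitely many $L_k\in\Gamma$ and $c_k\in\mathbb C$, define
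$$
F_0=\sum_kc_k\,\mathcal N(\mu_0,L_k\Sigma_0L_k^\top)^{1/2},\qquad
F_1=\sum_kc_k\,\mathcal N(\mu_1,L_k^{-\top}\Sigma_1L_k^{-1})^{1/2},
$$
where the square roots are those of the densities. We normalize so that $\|F_0\|_2=1$.

**Theorem 6.** *The state $\psi_0=F_0e^{iS_G/2\beta}$ generates a bridge from $|F_0|^2$ to $|F_1|^2$. Conversely, every bridge between finite Gaussian mixtures that starts from a finite sum of wavepackets has this form. In particular, for such a bridge the components of each marginal share one mean.*

The proof is in Appendix C. The densities $|F_i|^2$ are Gaussian mixtures whenever all $\operatorname{Re}(c_j\bar c_k)\ge0$. For instance, take $L_1=I$, $L_2=L$ and $(c_1,c_2)=(\sqrt\alpha,i\sqrt{1-\alpha})$ with $0<\alpha<1$. We obtain an exact bridge between
$$
\begin{aligned}
\pi_0&=\alpha\,\mathcal N(\mu_0,\Sigma_0)+(1-\alpha)\,\mathcal N(\mu_0,L\Sigma_0L^\top),\\
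\pi_1&=\alpha\,\mathcal N(\mu_1,\Sigma_1)+(1-\alpha)\,\mathcal N(\mu_1,L^{-\top}\Sigma_1L^{-1}).
\end{aligned}\tag{5}
$$

**Resonance must be excluded.** Let $\Sigma_1=\beta^2\Sigma_0^{-1}$. Then $G=0$ and $\Gamma=GL(n,\mathbb R)$. With $L=sI$ and $s>1$, (5) gives a resonant bridge for any prescribed $\beta$ and any proportional pair $\Sigma^-\prec\Sigma^+$.

**Proportionality cannot be dropped.** Let $n=2$, $\Sigma_0=\Sigma_1=I$, $s>1$, and
$$
G=\sqrt{1-\beta^2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad L=\begin{pmatrix}s&0\\0&1/s\end{pmatrix}.
$$
Then $K_0=K_1=G$ and $L\in\Gamma$. The non-Gaussian marginals (5) do not depend on $\beta$, and they are bridged for every $\beta\in(0,1]$.

## 5 Discussion and Conclusions

The componentwise evolution used in [1] can be read as a statistical mixture of bridges. Under the hypotheses of Theorem 4, restoring the omitted Bohm term cannot turn it into a single bridge with the same endpoints, because none exists. This says nothing against its use as an approximation.

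Two cases remain incomplete: resonant triples, and pairs in dimension $n\ge2$ in which neither mixture has proportional covariances. There Theorem 6 gives all finite superpositions, but we have not proved that every bridge is one.

## Appendix A: Proofs of Results of Section 2

*Proof of Proposition 2.* Translating one of $f,g$ leaves the modulus of the other unchanged. We may therefore assume $\mu_0=\mu_1=0$ and restore the means by a Galilean transformation.

A wavepacket for which $|f|^2$ and $|g|^2$ are centered is a multiple of $e^{-x^\top Zx/2}$, with $Z$ complex symmetric. Then $g$ is a multiple of $e^{-\xi^\top Z^{-1}\xi/2}$. The first condition in (1) says that $\operatorname{Re}Z=\frac12\Sigma_0^{-1}$. Equivalently, for a unique real symmetric $G$,
$$
Z=\tfrac1{2\beta}\Sigma_0^{-1/2}(\beta I-iG)\Sigma_0^{-1/2},\qquad
Z^{-1}=2\beta\,\Sigma_0^{1/2}(\beta I+iG)(G^2+\beta^2I)^{-1}\Sigma_0^{1/2}. \tag{6}
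$$
The second condition says that $\operatorname{Re}Z^{-1}=2\beta^2\Sigma_1^{-1}$, which is (2). Evolving $\psi_0^G$ for time $t$ instead of time 1 replaces $\beta$ by $\beta t$ and $G$ by $G_t=(1-t)\Sigma_0+tG$. This gives (3).

The energy $E=\int(|\mathbf v|^2+\beta^2|\nabla\log p|^2)p\,dx=4\beta^2\|\nabla\psi_t\|_2^2$ is conserved. Evaluating it at $t=0$ gives
$$
E=|\mu_1-\mu_0|^2+\operatorname{Tr}(\Sigma_0+\Sigma_1-2G).
$$
Moreover $\mathcal L=\frac12E-\beta^2\int_0^1\operatorname{Tr}\Sigma(t)^{-1}dt$, and
$$
\frac d{dt}\operatorname{Tr}\operatorname{arccot}\frac{G_t}{\beta t}
=\beta\operatorname{Tr}\big[(G_t^2+\beta^2t^2I)^{-1}\Sigma_0\big]=\beta\operatorname{Tr}\Sigma(t)^{-1}.
$$
The function differentiated here tends to 0 as $t\downarrow0$, so (4) follows.

Finally, $s\mapsto s+\beta\operatorname{arccot}(s/\beta)$ is strictly increasing. Replacing $G$ by $|G|$ therefore strictly lowers (4) unless $G\succeq0$. ∎

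## Appendix B: Proof of Main Theorem

Let $f$ solve (1). By Proposition 2, it suffices to show that either the triple is resonant or $f$ is a wavepacket.

A real linear change of $x$, with the dual change of $\xi$, brings the data to the form
$$
P_0=\sum_k\alpha_ke^{-a_k|x|^2+\lambda_k\cdot x},\qquad
P_1=\sum_l\gamma_le^{-\xi^\top B_l\xi+\nu_l\cdot\xi}.
$$
Put $a=\min a_k$ and $A=\max a_k$. Resonance now means
$$
a<A,\qquad A^{-1}I\preceq B_l\preceq a^{-1}I\ \text{ for all }l,\ \text{ with both bounds attained}. \tag{7}
$$

We write $z=x+iy$ and $\zeta=\xi+i\eta$. The dot product is bilinear, $q(z)=z\cdot z$, and $f^*(z)=\overline{f(\bar z)}$. For a real function $u$ we set $u'=\nabla_xu-i\nabla_yu$, which is holomorphic wherever $u$ is pluriharmonic. We abbreviate plurisubharmonic to psh.

Two results are quoted.

- **Compactness and Hartogs' lemma** [13, Theorem 4.1.9]. Suppose subharmonic functions $u_j$ on a domain are locally uniformly bounded above and do not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along it, $\limsup_j\sup_K(u_j-\phi)\le\sup_K(u-\phi)$ for compact $K$ and continuous $\phi$.
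- **The Lelong–Stoll theorem** [14; 15, Chapter 3]. An effective divisor in $\mathbb C^n$ whose counting function has order at most 1 is the zero divisor of an entire function of order at most 1.

### B.1 Scaling limits

Let
$$
H_0(z)=\max(-a\operatorname{Re}q,\,-A\operatorname{Re}q),\qquad H_1(\zeta)=\max_l(-\operatorname{Re}\zeta^\top B_l\zeta).
$$
We call a pair $(u,v)$ of continuous psh functions on $\mathbb C^n$ *admissible* if, for some $\varepsilon,C>0$,
$$
u(z)+u(\bar z)=H_0(z),\qquad v(\zeta)+v(\bar\zeta)=H_1(\zeta), \tag{8}
$$
$$
u(z)\le-\varepsilon|x|^2+C|y|^2,\qquad v(\zeta)\le-\varepsilon|\xi|^2+C|\eta|^2, \tag{9}
$$
$$
M(y,\eta):=\max_x\,[u(x+iy)+\eta\cdot x]=\max_\xi\,[v(\xi+i\eta)-y\cdot\xi]. \tag{10}
$$

These conditions imply $|u(z)|+|v(z)|\le C'|z|^2$. Both $u$ and $H_0-u$ are psh, so $u$ is pluriharmonic wherever $H_0$ is. The same holds for $v$ and $H_1$. On $\mathbb R^n$ we have $u=H_0/2$ and $v=H_1/2$, whence
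$$
M(0,\eta)=\frac{|\eta|^2}{2a},\qquad M(y,0)=\frac12\max_l\,y^\top B_l^{-1}y. \tag{11}
$$

**Lemma 7.** *An admissible pair exists. Every sequence of rescalings $(r^{-2}u(r\,\cdot),r^{-2}v(r\,\cdot))$ of an admissible pair has a subsequence converging locally uniformly to an admissible pair.*

*Proof.* Since $g$ has Gaussian decay, $f$ is entire and $|f(z)|\le Ce^{C|y|^2}$. In fact
$$
|f(z)|\le Ce^{-\varepsilon|x|^2+C|y|^2}. \tag{12}
$$
Only the range $0<|y|\le\delta|x|/2$, for a small fixed $\delta$, needs proof. Consider the half-disc
$$
\{x+\lambda y/|y|:\ |\lambda|<\delta|x|,\ \operatorname{Im}\lambda>0\}.
$$
On its diameter $\log|f|\le C-\varepsilon_0|x|^2$, and on its arc $\log|f|\le C+C\delta^2|x|^2$. The harmonic measure of the diameter at $\lambda=i|y|$ is at least an absolute constant. Taking $\delta$ small gives (12). The same bound holds for $g$.

By analytic continuation, $ff^*=P_0$ and $gg^*=P_1$. For almost every $z$, one term of $P_i(rz)$ dominates as $r\to\infty$, so $r^{-2}\log|P_i(rz)|\to H_i(z)$.

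The psh functions $r^{-2}\log|f(rz)|$ and $r^{-2}\log|g(r\zeta)|$ are locally bounded above and tend to 0 at the origin. Along a common sequence $r\to\infty$ they converge, in $L^1_{\rm loc}$ and almost everywhere, to psh functions $u,v$. Then (8) and (9) hold almost everywhere, and hence everywhere. By (8), the upper semicontinuous functions $u,v$ are also lower semicontinuous.

Shifting the contour in the Fourier integral gives, for every $y$,
$$
|g(\zeta)|\le\int|f(x+iy)|\,e^{\eta\cdot x+y\cdot\xi}dx .
$$
Rescale, apply Hartogs' lemma on bounded sets, and use (12) on their complements. We get
$$
v(\zeta)-y\cdot\xi\le\max_x[u(x+iy)+\eta\cdot x]
$$
for almost every $\zeta$, and by continuity for all $\zeta$. Fourier inversion gives the opposite inequality in (10).

Rescaling preserves (8)–(10), with the same constants. An $L^1_{\rm loc}$ limit of rescalings satisfies (8), so it is continuous. Hartogs' lemma, applied to $u_j$ and to $H_0-u_j$, makes the convergence locally uniform, and likewise for $v_j$. By (9), the identity (10) passes to the limit. ∎

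The next lemma transfers local information between $u$ and $v$. We call $\zeta_0=\xi_0+i\eta_0$ *exposed* for $v$ if:

- $v$ is pluriharmonic near $\zeta_0$, with $\nabla_\xi^2v(\zeta_0)\prec0$;
- for some $y_0$, the point $\xi_0$ is the only maximizer in the second expression for $M(y_0,\eta_0)$.

Exposed points for $u$ are defined in the same way, using the first expression.

**Lemma 8.** *If $\zeta_0$ is exposed for $v$, then $z(\zeta)=iv'(\zeta)$ is biholomorphic near $\zeta_0$. The function $u$ is pluriharmonic near $z(\zeta_0)$, and $u'(z(\zeta))=i\zeta$. Moreover $z(\zeta_0)=x_0+iy_0$, where $x_0$ is the only maximizer in the first expression for $M(y_0,\eta_0)$. The analogous statement holds at exposed points for $u$, with $\zeta(z)=-iu'(z)$ and $v'(\zeta(z))=-iz$.*

*Proof.* For $(y,\eta)$ near $(y_0,\eta_0)$, all maximizers $\xi$ lie near $\xi_0$, by continuity and (9). By strict concavity there is only one. It solves $y=\nabla_\xi v(\zeta)$ and depends smoothly on $(y,\eta)$. Hence $M$ is smooth there, and $\nabla_\eta M=\nabla_\eta v(\zeta)$.

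Every maximizer $x$ in (10) is a subgradient of $M(y,\cdot)$. Therefore $x=\nabla_\eta v(\zeta)$, that is, $x+iy=iv'(\zeta)$.

Write $v=\operatorname{Re}V$ locally, with $V$ holomorphic. The complex Hessian of $V$ has negative definite real part, so it is invertible and $z(\zeta)$ is locally biholomorphic. Now (10) reads
$$
u(z)=\operatorname{Re}\big(V(\zeta)+iz\cdot\zeta\big)\quad\text{at }z=z(\zeta).
$$
Thus $u$ is pluriharmonic there, and differentiation gives $u'=i\zeta$. The second statement is proved in the same way. ∎

**Lemma 9.** *Let $e\in\mathbb R^n$ be a unit vector. Let $w$ be the restriction of $u$ or $v$ to $\mathbb Ce\simeq\mathbb C$, and put*
$$
\omega_w=\operatorname{Im}\big(w'(z)z^{-2}dz\big).
$$
*Let $\gamma_1,\gamma_2:[1,\infty)\to\mathbb C\setminus\{0\}$ be smooth curves with bounded argument and $|\gamma_j(r)|\asymp r$. If $w$ is harmonic near each of their points, then*
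$$
\int_{\gamma_1[1,R]}\omega_w-\int_{\gamma_2[1,R]}\omega_w=O(1)\qquad(R\to\infty).
$$

*Proof.* By (8), the positive measure $\Delta w$ is at most $C|z|$ times arc length on the diagonals $D=\{\operatorname{Re}z^2=0\}$. On any fixed annulus, the Riesz representation gives
$$
|\nabla w|\le C\big(1+|\log\operatorname{dist}(z,D)|\big),
$$
uniformly over all rescalings of $w$. In the sense of distributions on $\mathbb C\setminus\{0\}$,
$$
d(w'z^{-2}dz)=iz^{-2}\,\Delta w\;dx\wedge dy .
$$
This is real, since $z^2$ is imaginary on $D$. So $\omega_w$ is closed, and it has a primitive $\Theta\in W^{1,4}_{\rm loc}$ on the universal cover.

The pullback of $\omega_w$ under a dilation is the form attached to the rescaled function. Morrey's inequality therefore bounds $\Theta(\gamma_1(R))-\Theta(\gamma_2(R))$ uniformly in $R$. Since $\Theta$ is smooth near both curves, the integrals are its increments along them. ∎

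**Lemma 10.** *If $n\ge2$, then $u(z)=U(q(z))+x^\top Ty$, with $U$ continuous on $\mathbb C$ and $T$ real symmetric.*

*Proof.* Let $X=z_j\partial_{z_k}-z_k\partial_{z_j}$. Since $XH_0=0$, the Levi form of $H_0$ annihilates $X$. The Levi form of $u$ is a matrix of measures lying between 0 and that of $H_0$. By the Cauchy–Schwarz inequality it also annihilates $X$. Thus $\bar\partial(Xu)=0$, and $Xu$ is entire.

Average $Xu$ against a radial bump of radius $|z|$ centered at $z$, and integrate by parts. This gives $|Xu(z)|\le C|z|^2$, so $Xu$ is a quadratic form.

The fields $X+\bar X$ generate $SO(n)$, and $(X+\bar X)u=2\operatorname{Re}Xu$ is pluriharmonic. Hence $u-u_0$ is pluriharmonic, where $u_0$ is the $SO(n)$-average of $u$. This difference is $O(|z|^2)$ and vanishes on $\mathbb R^n$, so it equals $x^\top Ty$ with $T$ real symmetric.

The function $u_0$ obeys the same Levi and growth bounds as $u$. So $Xu_0$ is a quadratic form with zero real part, and it vanishes. Therefore $u_0$ is invariant under $SO(n,\mathbb C)$, which is transitive on each nonzero level set of $q$. By continuity, $u_0=U\circ q$ everywhere. ∎

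### B.2 A piecewise quadratic limit

**Proposition 11.** *There is an admissible pair with*
$$
u(z)=x^\top Ty+\tfrac12\max(-a\operatorname{Re}q,\,-A_\pm\operatorname{Re}q), \tag{13}
$$
*where $T$ is real symmetric. If $n\ge2$, then $A_\pm=A$. If $n=1$, the sign is that of $y$, and $A_\pm\ge a$, $A_++A_-=2A$.*

*Proof.* Start with any admissible pair. Choose $B_*$ among the $B_l$ so that the open cone
$$
\Omega=\{-B_*^{-1}y:\ y\ne0,\ \ y^\top B_*^{-1}y>y^\top B_l^{-1}y\text{ whenever }B_l\ne B_*\}
$$
is nonempty. Let $\xi\in\Omega$ and $y=-B_*\xi$. Then $\xi$ is the only maximizer for $M(y,0)$. Also $\xi^\top B_*\xi<\xi^\top B_l\xi$ for $B_l\ne B_*$, since otherwise $B_l$ would attain the maximum in (11). So $H_1$ is pluriharmonic near $\xi$, and $\xi$ is exposed for $v$. Lemma 8 gives a point $z(\xi)$ with
$$
\operatorname{Im}z(\xi)=-B_*\xi,\qquad u'(z(\xi))=i\xi. \tag{14}
$$

**Case 1: $n\ge2$ and the matrix $T$ of Lemma 10 is not scalar.**

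Use orthonormal coordinates in which $T=\operatorname{diag}(s_j)$ and $s_1\ne s_2$. Choose $\xi\in\Omega$ such that all coordinates of $\xi$ and $B_*\xi$ are nonzero and $q(z(\xi))\neq0$. This is possible because $q\circ z$ is locally holomorphic and nonconstant.

The function $U$ is harmonic near $q(z(\xi))$. Near $z(\xi)$ we have $u'(z)=-(c+iT)z$, with the scalar $c=-2U'(q(z))$. For $r$ near 1, let $c_r$ be the value of $c$ at $z(r\xi)$. By (14),
$$
z_j(r\xi)=\frac{-ir\xi_j}{c_r+is_j},\qquad
\operatorname{Re}\frac1{c_r+is_j}=\frac{(B_*\xi)_j}{\xi_j}\ne0 .
$$
The second equation places $c_r$ on a fixed circle tangent to the imaginary axis at $-is_j$. The circles for $j=1,2$ are distinct, so the continuous function $c_r$ is constant. Hence $q(z(r\xi))=r^2q(z(\xi))$. Thus $U'$ is constant on a segment, and therefore on an open set.

Now $U$ is harmonic off the imaginary axis and $|U(q)|\le C|q|$. It follows that $U$ is real-linear on one of the half-planes $\pm\operatorname{Re}q>0$. On the other it differs from that linear function by a multiple of $\operatorname{Re}q$, by Schwarz reflection and Liouville's theorem. Equation (8) fixes both coefficients of $\operatorname{Re}q$. Absorbing the multiple of $\operatorname{Im}q$ into $T$ gives (13).

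**Case 2: $n=1$, or $T$ is scalar.**

For $n\ge2$, absorb $T$ into $U$. Then $u$ is $O(n)$-invariant and $M(\cdot,0)$ is radial. So in either situation $B_*=bI$ for some $b>0$.

Fix a unit vector $e\in\Omega$. Every nonzero point of $\mathbb Re$ is exposed for both $u$ and $v$. The associated points of Lemma 8 lie in $\mathbb Ce$. For $\zeta(xe)$ this follows from $u=U\circ q$. The imaginary part of $z(\xi e)$ is $-b\xi e$. Its real part is a unique maximizer, so it is fixed by every orthogonal map that fixes $e$.

We now restrict $u$ and $v$ to $\mathbb Ce\simeq\mathbb C$. There
$$
H_1=\max(-b\operatorname{Re}\zeta^2,-B\operatorname{Re}\zeta^2),\qquad B=\max_le^\top B_le .
$$
Define smooth real functions $\rho,\tau$ on $\mathbb R\setminus\{0\}$ by
$$
u'(x)=-a(1+i\rho(x))\,x,\qquad v'(\xi)=-b(1-i\tau(\xi))\,\xi .
$$
Lemma 8 and (11) give
$$
\begin{aligned}
z(\xi)&=-b\xi(\tau(\xi)+i), & u'(z(\xi))&=i\xi, & u&\le y^2/2b,\\
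\zeta(x)&=ax(i-\rho(x)), & v'(\zeta(x))&=-ix, & v&\le\eta^2/2a .
\end{aligned}\tag{15}
$$
Off the real axis, equality holds in these bounds exactly at the points $z(\xi)$ and $\zeta(x)$, respectively. The substitution $(u,v)\mapsto(v(\bar\cdot),u(\bar\cdot))$ preserves these planar properties and exchanges $(a,A,\rho)$ with $(b,B,\tau)$.

*Step 1: a bound on $\rho$ and $\tau$.* We claim that
$$
ab(1+\rho^2)\le1,\qquad ab(1+\tau^2)\le1. \tag{16}
$$
First, $Ay^2=u(iy)+u(-iy)\le y^2/b$, so $ab\le1$. Let $\theta>0$ satisfy $ab(1+\theta^2)\ge1$, and consider the harmonic function
$$
h=-\tfrac a2(x^2-y^2)+a\theta xy .
$$
It equals $u$ on the real axis. On the ray $x=\theta y>0$ it equals $\frac a2(1+\theta^2)y^2\ge u$.

The sector between this ray and the positive axis has angle less than $\pi/2$, and $u-h$ grows at most quadratically. The Phragmén–Lindelöf principle gives $u\le h$ in the sector. Comparing $y$-derivatives on the axis yields $\rho(x)\le\theta$ for $x>0$. The same argument in the other three quadrants gives $|\rho|\le\theta$ everywhere. Minimizing over $\theta$ proves the first bound, and the second follows by symmetry.

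*Step 2: either $\rho\equiv0$, or neither $\rho$ nor $\tau$ has a zero.* Put
$$
o(x,y)=u(x+iy)-u(-x+iy).
$$
This function vanishes on both axes and is harmonic off the diagonals. So $o(x,y)-o(y,x)$ is harmonic in the octant $0<y<x$ and zero on its boundary. It has at most quadratic growth, so it vanishes by Phragmén–Lindelöf. Differentiating in $y$ at $(r,0)$, and then using (8), gives
$$
ar\big(\rho(r)+\rho(-r)\big)=2u_x(ir)=-2u_x(-ir),\qquad r>0. \tag{17}
$$

Suppose that $\tau$ has a zero. By (15), $u_x$ vanishes at some point $\pm ir$. Then (17) gives $\rho(-r)=-\rho(r)$, which means that $\zeta(-r)=\overline{\zeta(r)}$. Hence
$$
ar^2=v(\zeta(r))+v(\zeta(-r))=H_1(\zeta(r))\le Ba^2r^2,
$$
so $B\ge1/a$. It follows that $v(i\eta)+v(-i\eta)=B\eta^2\ge\eta^2/a$ for all $\eta$. The bound on $v$ in (15) is therefore attained along the whole imaginary axis, and so $\rho\equiv0$.

By symmetry, a zero of $\rho$ forces $\tau\equiv0$, and then again $\rho\equiv0$.

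*Step 3: averaging.* Assume that $\rho$ and $\tau$ have no zeros. On the real axis, $\omega_u=-a\rho\,dx/x$. Along the curve $z(\xi)$, (15) gives
$$
\omega_u=\operatorname{Im}\Big(\frac{i\,d\xi}{z}-i\,d\frac\xi z\Big)
=-\frac{\tau}{b(1+\tau^2)}\frac{d\xi}\xi-d\operatorname{Re}\frac\xi z .
$$
Similarly, $\omega_v=b\tau\,d\xi/\xi$ on the real axis, and along $\zeta(x)$
$$
\omega_v=\frac{\rho}{a(1+\rho^2)}\frac{dx}x+d\operatorname{Re}\frac x\zeta .
$$
The ratios $\xi/z$ and $x/\zeta$ are bounded. By (16), Lemma 9 applies to each half of these curves. On either half-axis, with $\rho,\tau$ evaluated at $\pm r$, we obtain
$$
\begin{aligned}
ab\int_1^R\rho\,\frac{dr}r&=\int_1^R\frac\tau{1+\tau^2}\frac{dr}r+O(1),\\
ab\int_1^R\tau\,\frac{dr}r&=\int_1^R\frac\rho{1+\rho^2}\frac{dr}r+O(1).
\end{aligned}\tag{18}
$$
Each integrand has constant sign, so (18) also holds with $|\rho|,|\tau|$ in place of $\rho,\tau$. Adding the two identities gives
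$$
\int_1^R\big(J(\rho)+J(\tau)\big)\frac{dr}r=O(1),\qquad J(s)=|s|\Big(\frac1{1+s^2}-ab\Big).
$$
By (16), both summands are nonnegative. Hence $\int_1^\infty J(\rho(\pm r))\,dr/r<\infty$.

Use Lemma 7 to pass to a limit of rescalings of the pair on $\mathbb C^n$, along some $r_j\to\infty$. The functions $\rho(r_j\,\cdot)$ converge locally uniformly on $\mathbb R\setminus\{0\}$, since the rescalings are harmonic in $|y|<|x|$. The limit satisfies $J(\rho)\equiv0$. As $J$ has finitely many zeros, the new $\rho$ is constant on each half-axis. Lemma 9, applied to the two half-axes, shows that the constants agree.

*Step 4: the form of $u$.* By Steps 2 and 3, we may assume that $\rho$ is constant. Put $s=a\rho$. The Cauchy data on the real axis give
$$
u=sxy-\tfrac a2\operatorname{Re}z^2\qquad\text{for }|y|\le|x|.
$$
In each sector $\pm y>|x|$, the function $u-sxy$ is harmonic, is $O(|z|^2)$, and vanishes on the boundary. Reflection and Liouville's theorem in the variable $z^2$ show that it equals $-\frac12A_\pm\operatorname{Re}z^2$ for some constants $A_\pm$. Subharmonicity gives $A_\pm\ge a$, and (8) gives $A_++A_-=2A$.

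If $n\ge2$, the limit is still a function of $q$. It is therefore even, and it is determined by its restriction to $\mathbb Ce$. This proves (13). ∎

### B.3 Unequal covariances force resonance

**Proposition 12.** *If $a<A$, then (7) holds.*

*Proof.* Take a pair satisfying (13), and put $\hat A=\max(A_+,A_-)>a$. Let $e$ be a unit eigenvector of $T$, with $Te=se$. If $n=1$, choose the sign of $e$ so that $\hat A$ is the constant used at $y=e$.

For $r>0$, the point $re$ is exposed for $u$. So is $ire$, because for $y=re$ and $\eta=-sre$,
$$
u(x+iy)+\eta\cdot x=\tfrac12\max\big(a(r^2-|x|^2),\,\hat A(r^2-|x|^2)\big).
$$
At these points $u'(z)=-cz$, with $c=a+is$ and $c=\hat A+is$ respectively. By Lemma 8, there are two rays $\zeta=icz$ in $\mathbb Ce$ near which $v$ is pluriharmonic and on which $v'(\zeta)=-\zeta/c$. Along them $\omega_v=-\operatorname{Im}(1/c)\,dr/r$. Lemma 9 yields
$$
\frac s{a^2+s^2}=\frac s{\hat A^2+s^2},
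$$
so $s=0$. Thus $T=0$.

Now $M(y,0)=\frac12A_\pm|y|^2$. By (11) this function is even, so $A_\pm=A$ and
$$
\max_l\,y^\top B_l^{-1}y=A|y|^2 .
$$
At a real point $x\ne0$, Lemma 8 gives $\zeta(x)=iax$. Hence $v(i\eta)=M(0,\eta)=|\eta|^2/2a$, and (8) gives
$$
\max_l\,\eta^\top B_l\eta=|\eta|^2/a .
$$
These identities give the inequalities in (7). A quadratic form that is the maximum of finitely many quadratic forms equals one of them. So both bounds are attained. ∎

### B.4 A common covariance forces a single Gaussian

**Proposition 13.** *If $a=A$, then $f$ is a wavepacket.*

*Proof.* We have $P_0=e^{-aq}\Lambda$, where $\Lambda=\sum_k\alpha_ke^{\lambda_k\cdot z}$ and the $\lambda_k\in\mathbb R^n$ are distinct. We will show that $\Lambda$ has only one term.

*Step 1: factorization.* The zero divisor of $f$ is bounded by that of $\Lambda$, so it has order at most 1. Divide $f$ by the function given by the Lelong–Stoll theorem. The quotient is zero-free of order at most 2, so it is the exponential of a quadratic polynomial. Thus
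$$
f=e^{-z^\top Zz/2}h,
$$
with $Z$ symmetric and $h$ of order at most 1. Comparing orders in $ff^*=P_0$ gives $\operatorname{Re}Z=aI$ and $hh^*=\Lambda$.

Choose $W$ with $WW^\top=Z^{-1}$, and let $Y$ be a standard normal vector in $\mathbb R^n$. The function $\kappa(z)=\mathbb E\,h(z+WY)$ is entire of order at most 1, and
$$
g(\zeta)=(\det Z)^{-1/2}e^{-\zeta^\top Z^{-1}\zeta/2}\,\kappa(-iZ^{-1}\zeta),\qquad
h(z)=\mathbb E\,\kappa(z+iWY). \tag{19}
$$
For $h=e^{\lambda\cdot z}$ these identities are Gaussian integrals. They follow for polynomials by differentiating in $\lambda$. They extend to our $h$ by dominated convergence, since its Taylor polynomials are uniformly $O(e^{|z|^{9/8}})$.

Put $B=\operatorname{Re}Z^{-1}$ and $\tilde\kappa(\zeta)=\kappa(-iZ^{-1}\zeta)$. By (19), $e^{\zeta^\top B\zeta}P_1$ has order at most 1. So $H_1\le-\operatorname{Re}\zeta^\top B\zeta$, that is, $\operatorname{Re}\zeta^\top(B_l-B)\zeta\ge0$ on $\mathbb C^n$. This forces $B_l=B$ for all $l$. Consequently
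$$
\tilde\kappa\tilde\kappa^*=|\det Z|\sum_l\gamma_le^{\nu_l\cdot\zeta},\qquad\text{with distinct }\nu_l. \tag{20}
$$

*Step 2: zero-free balls for $\kappa$.* Choose a real $y\ne0$ for which the numbers $\nu_l\cdot y$ are distinct. At $z=\pm iry$, the point $\zeta=iZz$ has real part $\mp ary$. So for a small $\delta>0$ and all large $r$, one term of (20) dominates on each of the balls $|z\mp iry|<4\delta r$.

On these balls $|\tilde\kappa\tilde\kappa^*|\ge e^{-Cr}$, while each factor is at most $e^{Cr^{9/8}}$. Hence $\kappa=e^\varphi$ there, with $|\operatorname{Re}\varphi|\le Cr^{9/8}$. On the concentric balls of radius $2\delta r$, interior estimates give
$$
|\nabla\varphi|\le Cr^{1/8},\qquad|\nabla^2\varphi|\le Cr^{-7/8}.
$$

*Step 3: zero-free balls for $h$.* Fix $z$ with $|z\mp iry|<\delta r$. Put $p=\nabla\varphi(z)$ and
$$
R(w)=e^{-p\cdot w}\,\kappa(z+w)/\kappa(z).
$$
For $|w|\le\delta r$, Taylor's formula gives $|\log R(w)|\le Cr^{-7/8}|w|^2$. For $|w|\ge\delta r$, the bounds on $\kappa$ and $p$ give $\log|R(w)|\le C|w|^{9/8}$. The latter bound therefore holds for all $w$.

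Let $m=iW^\top p$, so that $|m|\le Cr^{1/8}$. Completing the square in (19) and shifting the contour, we find
$$
h(z)=\kappa(z)\,e^{m\cdot m/2}\;\mathbb E\,R\big(iW(Y+m)\big).
$$
On the event $|Y|\le r^{1/4}$, the integrand is $1+O(r^{-3/8})$. The complementary event contributes at most
$$
\mathbb E\big[e^{C|Y|^{9/8}};\,|Y|>r^{1/4}\big]=o(1).
$$
These estimates are uniform in $z$. So for large $r$, the function $h$ has no zero in either ball $|z\mp iry|<\delta r$.

*Step 4: conclusion.* The two balls are complex conjugates, so $\Lambda=hh^*$ has no zero in them. The functions $r^{-1}\log|\Lambda(rz)|$ are therefore harmonic on $|z-iy|<\delta$. They are uniformly bounded above and converge almost everywhere to $\max_k\lambda_k\cdot\operatorname{Re}z$. By Harnack's theorem this limit is harmonic.

A maximum of two or more distinct linear forms in $\operatorname{Re}z$ is not differentiable at $\operatorname{Re}z=0$. Hence $\Lambda$ has one term. Then $f$ is zero-free and of order at most 2, so it is a wavepacket. ∎

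*Proof of Theorem 4.* Suppose a bridge exists and the triple is not resonant. Proposition 12 gives $a=A$, and Proposition 13 shows that $f$ is a wavepacket. So $\psi_0$ and $\psi_1$ are wavepackets, and both marginals are Gaussian. Equation (2) has a real symmetric solution exactly when its right side is positive semidefinite. All remaining claims follow from Proposition 2. ∎

## Appendix C: Superpositions of Gaussian Wavepackets

*Proof of Theorem 6.* **Construction.** We may take $\mu_0=\mu_1=0$. By (6), the Gaussian bridge $\psi^G$ has
$$
f=|f|\,e^{ix^\top K_0x/4\beta},\qquad g=e^{i\vartheta}|g|\,e^{-i\beta\xi^\top K_1\xi}
$$
for a constant $\vartheta$. The Fourier transform of $|\det L|^{-1/2}f(L^{-1}x)$ is $|\det L|^{1/2}g(L^\top\xi)$. For $L\in\Gamma$, these two functions have the same phases as $f$ and $g$. Their moduli correspond to the covariances $L\Sigma_0L^\top$ and $L^{-\top}\Sigma_1L^{-1}$. Summing over the $L_k$ with coefficients $c_k$ gives $|\psi_1|=|F_1|$.

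**Common phases.** Conversely, let $f=\sum_kc_ke^{p_k}$ solve (1), where $c_k\ne0$ and the $p_k$ are distinct with $p_k(0)=0$. Exponentials of distinct polynomials without constant term are linearly independent. Their span is thus the group algebra of a torsion-free abelian group, which is an integral domain.

Given a linear functional $\ell$ on real polynomials, assign to $e^p$ the degree $\ell(\operatorname{Im}p)$. The top-degree part of $ff^*$ is nonzero and has degree
$$
\max_k\ell(\operatorname{Im}p_k)-\min_k\ell(\operatorname{Im}p_k).
$$
Every term of $P_0$ has degree 0. Since $\ell$ is arbitrary, all $\operatorname{Im}p_k$ coincide. The same argument applies to $g$. In particular, $Z_k=-\nabla^2p_k$ satisfies
$$
Z_k=C_k+iT,\qquad \operatorname{Im}Z_k^{-1}=-T',
$$
with $C_k\succ0$ and with $T,T'$ independent of $k$.

**Common means.** The matrix $N_k=C_k^{-1}T$ is diagonalizable with real eigenvalues. From $Z_k^{-1}=(I+iN_k)^{-1}C_k^{-1}$ we get
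$$
T'T=N_k^2(I+N_k^2)^{-1}. \tag{21}
$$
Let $x_k$ and $\xi_k$ be the position and frequency means of the $k$-th wavepacket. The frequency mean is the gradient of the phase at $x_k$, so $\xi_k-\xi_1=-T(x_k-x_1)$. Likewise $x_k-x_1=-T'(\xi_k-\xi_1)$. By (21), the number 1 is not an eigenvalue of $T'T$. Hence $x_k=x_1$ and $\xi_k=\xi_1$.

**The group $\Gamma$.** By (21), $N_k^2$ does not depend on $k$. In a $C_k$-orthonormal eigenbasis of $N_k$, the form $T$ is diagonal, and its entries are the eigenvalues of $N_k$. For $\nu>0$, the multiplicities of $\pm\nu$ are therefore the inertia indices of $T$ on $\ker(N_k^2-\nu^2I)$. So all $N_k$ have the same spectrum, with multiplicities.

Let $L_k$ map such a basis for $N_1$ to one for $N_k$, matching eigenvalues. Then $L_k^\top Z_kL_k=Z_1$, and hence $Z_k^{-1}=L_kZ_1^{-1}L_k^\top$. Taking imaginary parts gives
$$
L_k^\top TL_k=T,\qquad L_kT'L_k^\top=T'.
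$$
By Proposition 2, the first wavepacket, once normalized, defines a Gaussian bridge $\psi^G$. For it, (6) gives $T=-K_0/2\beta$ and $T'=-2\beta K_1$. Thus $L_k\in\Gamma$, and $\psi_0$ has the stated form.

Finally, each term of $|F_i|^2$ is a multiple of a Gaussian density with mean $\mu_i$. By linear independence, every component of $\pi_i$ has that mean. ∎
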